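# How much can one more study hurt? Sharp bounds on the rise of the cross-study validation curve

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a large-sample model for learning from several studies, Chang and Geman gave an example in which the expected error of cross-study validation (CSV) goes up when a study is added. We ask how large such a rise can be. For two classes we determine, up to closure, all possible pairs of consecutive values of the expected CSV curve. Adding one study to m training studies can raise the error by $(m/(m+1))^{m+1}$ in the limit of extremal models, and by no more. This quantity increases to $1/e$, so the worst case never fades as studies accumulate, whereas doubling the number of studies costs at most $1/4$. For any number of classes and of added studies, we find the worst-case error up to an absolute constant factor. With unrestricted classes, the least error from which one study can cause almost total failure is exactly a hypergraph Turán density. Finally, for two classes, the sum of all the rises is at most four times the integrated between-study standard deviation, and this order is optimal.

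Key words: Cross-study validation, learning curve, monotonicity, random walk, Turán density.

## 1 Introduction

Suppose a classifier is trained by pooling m studies and is then applied to a new one. Its error rate is commonly estimated by *cross-study validation* (CSV), which holds out one study at a time. *Randomized cross-validation* (RCV) ignores the study labels and is usually more optimistic. One proposal is to follow both estimates as studies accumulate, and to consider the collection sufficiently diverse once they are close. This is useful only if a gap that has closed tends to stay closed.

Our starting point is Chang and Geman (2015), who analyzed the two curves when studies are i.i.d. and each is large enough for its densities to be known. They proved that CSV dominates RCV, that the expected RCV error increases with m, and that both converge to the population Bayes rate $e_{opt}$. They also gave an example, with one rare type of study, in which the expected CSV error and the expected gap both increase from two studies to three. The example leaves open whether this is a small effect confined to the first few studies.

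Non-monotone learning curves are well documented; see Loog, Viering and Mey (2019) and the review by Viering and Loog (2023). Pestov (2022) and Bousquet et al (2022) design rules that avoid them. Mattei and Garreau (2023) study the eventual monotonicity of the error of an averaged ensemble for a fixed distribution. In the present model the pooled decision at each point is the sign of a random walk. The closest quantitative results we know are therefore those of Erdős and Hunt (1953) and Siegmund-Schultze and von Weizsäcker (2007). The latter show that every random walk changes sign at step m with probability $O(m^{-1/2})$, which suggests that late studies are harmless. Their constant depends on the step distribution, however, and we will see that no uniform decay holds.

Write $L_m=\mathbb E[e_{CSV}(m+1)]$ for the expected error of the rule trained on m studies. There are four results.

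1. *For two classes,*
$$L_{m+1}\le L_m\big[1+m(1-L_m^{1/m})\big]\le L_m\log(e/L_m).$$
*The first bound is sharp for every m and every error level, even when the RCV error is arbitrarily small.*

2. *For K classes and $n>m$, the largest value of $L_n$ compatible with $L_m\le u$ has exact order*
$$\min\Big\{1,\ u\Big[\frac nm+\min\Big(\frac m{n-m},\,\log\frac Ku\Big)\Big]\Big\}.$$
Thus one new study can do far more damage than m new studies.

3. *If K is unrestricted, $L_{m+1}$ can approach one while $L_m\le u$ if and only if u is at least the Turán density $t(m+1,m)$.*

4. *For two classes, the total rise $\sum_m(L_{m+1}-L_m)_+$ is at most $4H$, where H measures heterogeneity between studies. The order is optimal, and the total rise can be infinite.*

The model is recalled in §2 and the theorems are stated in §3. Numerical values appear in §4, open questions in §5, and all proofs in §6.

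## 2 Mathematical Formulation

We use the model of Chang and Geman, allowing $K\ge2$ classes.

$$\begin{aligned}
X&:\ \text{the observation, in a Euclidean space},\\
Y&:\ \text{the class, in }\{1,\dots,K\},\\
Z,Z_1,Z_2,\dots&:\ \text{i.i.d. studies},\\
f_z(x,k)=p_z(k)f_z(x|k)&:\ \text{the joint density of }(X,Y)\text{ in study }z,\\
f(x,k)=\mathbb Ef_Z(x,k)&:\ \text{the joint density in the population}.
\end{aligned}$$

The pooled rule $\hat y_m(x)$ maximizes $\sum_{i\le m}f_{Z_i}(x,k)$ over k, with ties going to the largest label. Its average error on the m pooled studies is $e_{RCV}(m)$. Testing each study on the rule pooled from the other $m-1$, and averaging, gives $e_{CSV}(m)$.

Let $a_m(x,k)=\mathbb P(\hat y_m(x)\ne k)$. A held-out study is independent of the others, so
$$L_m=\mathbb E[e_{CSV}(m+1)]=\sum_k\int f(x,k)\,a_m(x,k)\,dx. \tag{2.1}$$
Our main object is the worst case
$$\Phi_K(m,n;u)=\sup\{L_n:\ L_m\le u\},\qquad 1\le m<n,\quad 0<u\le1,$$
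where the supremum is over all models with K classes.

For two classes, let $\mu(x)$ and $\sigma(x)$ be the mean and standard deviation of $f_Z(x,1)-f_Z(x,2)$, and let $k^*(x)$ be the population Bayes label. Then
$$L_m-e_{opt}=\int|\mu(x)|\,a_m(x,k^*(x))\,dx,\qquad \int|\mu(x)|\,dx=1-2e_{opt}. \tag{2.2}$$
If $e_{opt}=1/2$ the curve is constant. Otherwise we define the normalized excess error
$$\rho_m=\frac{L_m-e_{opt}}{1-2e_{opt}}\in[0,1].$$
The *heterogeneity* of a two-class model is $H=\int\sigma(x)\,dx$. Throughout, $[n]=\{1,\dots,n\}$, and $c,C$ denote positive absolute constants.

## 3 Results

For $0\le u\le1$ put
$$\Psi_m(u)=u\big[1+m(1-u^{1/m})\big].$$
This function is concave and increasing in u. As m grows it increases to $u\log(e/u)$.

**Theorem 1.** *For every two-class model and $m\ge1$, we have $L_{m+1}\le\Psi_m(L_m)$. If $e_{opt}<1/2$, then*
$$1-\Psi_m(1-\rho_m)\le\rho_{m+1}\le\Psi_m(\rho_m). \tag{3.1}$$
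*Conversely, every triple $(e_{opt},\rho_m,\rho_{m+1})\in[0,\frac12)\times[0,1]^2$ satisfying (3.1) is a limit of triples from models with finitely many possible studies and equal class probabilities. Moreover, $\Phi_2(m,m+1;u)=\Psi_m(u)$ and*
$$\sup\,(L_{m+1}-L_m)=\Big(\frac m{m+1}\Big)^{m+1}.$$
*The corresponding increment of the expected gap between CSV and RCV has the same supremum.*

**Example.** In the extremal models, each study puts almost all of its mass in its own region of the observation space and has faint tails elsewhere. One fixed rule is nearly perfect on all studies, so $e_{opt}$ and $e_{RCV}$ are nearly zero. A new study, however, is classified by the tails of the old ones.

A fraction p of the studies are *ordinary*, with tails leaning toward the wrong class. The others are *corrective*, with tails leaning b times as strongly toward the right class, where $m-1<b<m$. One corrective study outvotes $m-1$ ordinary studies, but not m of them. Up to an arbitrarily small error, the curve therefore falls geometrically, with $L_j=p^j$ for $j\le m$, and then jumps to $L_{m+1}=\Psi_m(p^m)$.

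For a fixed model the increments must tend to zero, because $L_m\to e_{opt}$. The Remark in §6 shows that they can do so arbitrarily slowly.

We next allow several added studies and more than two classes.

**Theorem 2.** *Let $K\ge2$, $1\le m<n$ and $0<u\le1$, and set*
$$G(u)=u\Big[\frac nm+\min\Big(\frac m{n-m},\,\log\frac Ku\Big)\Big].$$
*Then*
$$c\min\{1,G(u)\}\le\Phi_K(m,n;u)\le C\min\{1,G(u)\}. \tag{3.2}$$
*In addition,*
$$\Phi_K(m,2m;u)=2u-u^2,\qquad \big|\Phi_2(m,n;u)-u\log(e/u)\big|\le C\,\frac{n-m}m. \tag{3.3}$$

For two classes, then, $o(m)$ further studies can do asymptotically the same damage as one. Enlarging the collection by a fixed proportion, say one half, multiplies the error by at most a constant, whatever the number of classes. A single study can multiply a small error by a factor of order $\min\{m,\log(K/u)\}$.

With many classes, can one study destroy a good classifier altogether? A *Turán system* on $[N]$ is a family of m-subsets such that every $(m+1)$-subset contains a member. Let $T(N,m)$ be the least size of such a family. The Turán density is
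$$t(m+1,m)=\lim_{N\to\infty}T(N,m)\Big/\binom Nm .$$

**Theorem 3.** *For $m\ge1$ and $0<u\le1$,*
$$\sup_K\Phi_K(m,m+1;u)=1\quad\Longleftrightarrow\quad u\ge t(m+1,m).$$

For $m=2$ the threshold is $1/2$, by Mantel's theorem. Determining it for $m=3$ is Turán's tetrahedron problem, for which he proposed the value $4/9$. In general it lies between $1/m$ and $6.239/(m+1)$; see Pikhurko (2025) for the upper bound and for the history of the problem.

Finally, we consider all the rises together. Let $\mathcal R=\sum_{m\ge1}(L_{m+1}-L_m)_+$.

**Theorem 4.** *Every two-class model satisfies $\mathcal R\le4H$. For each $H_0\in(0,\infty)$ there is a model with $H\le H_0$ and $\mathcal R\ge cH_0$. There is also a model with $\mathcal R=\infty$.*

## 4 Numerical Experiments

All values below come from closed formulas. No simulation is involved.

**Experiment 1.** The table gives the worst two-class error after one more study, starting from error u with m training studies. The last column gives the worst error after doubling the number of studies.

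| u | m = 2 | m = 5 | m = 20 | m → ∞ | doubling |
|---|---|---|---|---|---|
| 0.01 | 0.028 | 0.040 | 0.051 | 0.056 | 0.020 |
| 0.05 | 0.128 | 0.163 | 0.189 | 0.200 | 0.098 |
| 0.20 | 0.421 | 0.475 | 0.509 | 0.522 | 0.360 |

With 101 classes, let each wrong class behave independently as in the Example, with $m=20$ and $p^{20}=0.001$. The error then moves from $0.095$ to $0.497$. With two classes it could reach only about $0.306$.

**Experiment 2.** The observed curve can move more than its expectation. Take the Example with $m=20$ and $p=20/21$. With probability $(20/21)^{21}\approx0.359$, exactly one of the first 21 studies is corrective and the next study is ordinary. On this event, in the limit of the construction,
$$e_{CSV}(21)=\tfrac1{21},\qquad e_{CSV}(22)=1,\qquad e_{RCV}(21)=e_{RCV}(22)=0.$$

## 5 Discussion

A small expected CSV error does carry a guarantee. With two classes, an error u becomes at most $u\log(e/u)$ after the next study. Having many studies already does not improve this guarantee. What does help is overlap between studies: the extremal models have nearly disjoint studies and very large H, and Theorem 4 limits the combined rises when H is small.

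Several questions remain. We have not found $\Phi_2(m,n;u)$ exactly for general n. Are votes taking two values always extremal, after mixing? We also do not know the exact one-step bound for three classes, or the best constant in Theorem 4. Finally, all the results concern the large-sample limit. The extremal models depend on faint tails, and the worst case with a fixed number of samples per study may be smaller.

## 6 Proofs

A *contest* is an i.i.d. sequence of vote vectors $V_i=(V_i^1,\dots,V_i^{K-1})$. For each coordinate l, called a *rival*, we fix whether $s\succ0$ means $s>0$ or $s\ge0$. Rival l *wins* on a set I if $\sum_{i\in I}V_i^l\succ0$. Let $a_m$ be the probability that some rival wins on $[m]$.

For fixed $(x,k)$, the votes $f_{Z_i}(x,l)-f_{Z_i}(x,k)$, $l\ne k$, form a contest with $a_m=a_m(x,k)$. We use three elementary facts.

- **Averaging.** If g is concave and $a_n\le g(a_m)$ in every contest, then $L_n\le g(L_m)$, by (2.1) and Jensen's inequality. By (2.2), the same holds for $\rho_n$ and $\rho_m$.
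- **Deletion.** A rival that wins on a set of size at least two still wins after its smallest vote is deleted, since its average vote does not fall.
- **Mixing.** Place finitely or countably many models on disjoint parts of the observation space, with fixed weights summing to one. Let a study consist of one study from each model. Then $L_m$, $e_{RCV}$, $e_{opt}$ and H are the corresponding weighted averages.

The first lemma turns contests into models.

**Lemma 1.** *Suppose the votes take finitely many values and no coordinate of a partial sum is zero up to time n. For every $\eta>0$ there is a K-class model, with finitely many possible studies and $p_z(k)=1/K$, in which $e_{opt}\le\eta$, every RCV error is at most $\eta$, and $|L_i-a_i|\le\eta$ for $i\le n$.*

**Proof.** Put $V^0=0$ and let $\bar V$ be the average of $V^0,\dots,V^{K-1}$. Fix $\gamma>0$ so small that $v_l=1/K+\gamma(V^l-\bar V)$ is always a probability vector. Take disjoint unit intervals $C_{jk}$ for $j\in[M]$ and $k\in[K]$. Let $Z=(J,V)$, where J is uniform on $[M]$ and independent of V. Adding labels modulo K, set
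$$f_Z(x,k+l)=\frac1K\Big[(1-\delta)\mathbb 1\{J=j,\ l=0\}+\frac{\delta v_l}M\Big],\qquad x\in C_{jk}. \tag{6.1}$$
Each class has mass $1/K$. The rule that predicts k on $C_{jk}$ has error at most $\delta$ in every study, so $e_{opt}$ and $e_{RCV}$ are at most $\delta$.

If none of $J_1,\dots,J_i$ equals j, then $\hat y_i\ne k$ on $C_{jk}$ exactly when some rival wins on $[i]$. Hence $|L_i-a_i|\le\delta+n/M$. Take $\delta$ small and M large. □

Mixing with a perfectly separated model scales every $L_i$ by the same factor. Thus every contest as in Lemma 1 gives
$$\Phi_K(m,n;u)\ge a_n\min\{1,u/a_m\}. \tag{6.2}$$
Unused rivals can be given the constant vote $-1$.

Fix an irrational $b\in(m-1,m)$. The *basic vote* equals 1 with probability p and $-b$ otherwise. Its partial sums never vanish. A single rival with this vote has $a_j=p^j$ for $j\le m$. On $[m+1]$ it wins exactly when at most one vote is negative, and for larger n this condition remains sufficient. Since $(1-p)/p\ge\log(1/p)$, we obtain
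$$a_{m+1}=\Psi_m(p^m),\qquad a_n\ge p^n\big(1+n\log(1/p)\big)\quad(n>m). \tag{6.3}$$

The next lemma is a Neyman–Pearson argument.

**Lemma 2.** *Let $W_1,\dots,W_{r+1}$ be i.i.d. real variables, let R be independent of them, and let $u=\mathbb P(R+W_1+\dots+W_r\succ0)$. Then*
$$\mathbb P\Big(R+\sum_{i\le r+1}W_i-\min_{i\le r+1}W_i\succ0\Big)\le\Psi_r(u).$$

**Proof.** Write $W_i=Q(U_i)$, with Q nondecreasing and the $U_i$ independent uniforms. Let B be the event defining u, and let $U_*=\min_{i\le r}U_i$. Splitting according to which of the $r+1$ uniforms is smallest shows that the probability in question is $(r+1)\mathbb E[U_*\mathbb 1_B]$. For $\theta\in[0,1]$ we have $U_*\mathbb 1_B\le\theta\mathbb 1_B+(U_*-\theta)_+$. Therefore
$$(r+1)\mathbb E[U_*\mathbb 1_B]\le(r+1)\theta u+(1-\theta)^{r+1}.$$
Choose $\theta=1-u^{1/r}$. □

**Proof of Theorem 1.** With one rival, deletion and Lemma 2 with $R=0$ give $a_{m+1}\le\Psi_m(a_m)$. Negating the votes and reversing the tie convention gives $1-a_{m+1}\le\Psi_m(1-a_m)$. Averaging proves the stated inequalities.

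By (6.3) and Lemma 1, the basic vote approaches every point of the upper boundary of (3.1), with $e_{opt}\to0$. Its negative gives the lower boundary, and mixing gives the points between. Mixing with a model in which $f_z(x,1)=f_z(x,2)$ for all z moves $e_{opt}$ to any larger value below $1/2$ and leaves every $\rho_j$ unchanged. This proves the converse, and (6.2) gives $\Phi_2(m,m+1;u)=\Psi_m(u)$.

The difference $\Psi_m(p^m)-p^m=mp^m(1-p)$ is largest at $p=m/(m+1)$, which gives the supremum. Since $\mathbb E[e_{RCV}(m)]$ is nondecreasing (Chang and Geman, Theorem 2), the expected gap rises by at most $L_{m+1}-L_m$. It has the same supremum because the RCV errors in Lemma 1 are arbitrarily small. □

**Remark.** Given any positive sequence $\epsilon_m\to0$, there is a model with $L_{m+1}-L_m\ge\epsilon_m$ infinitely often. Mix models with weights $w_i=9\cdot10^{-i}$, where the i-th model rises by at least $1/4$ at a step $m_i\ge2$. Choose $m_i$ so large that $\epsilon_{m_i}\le w_i/10$ and each earlier model moves by at most $w_i/100$ at that step. The later models have total weight $w_i/9$. The rise at $m_i$ is then at least $w_i(\frac14-\frac19-\frac1{100})>w_i/10$.

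Theorem 2 uses a sampling inequality. It is a weak, constant-factor form of the Manickam–Miklós–Singhi bound (see Pokrovskiy (2015)), and we include the standard fourth-moment proof.

**Lemma 3.** *Let $x_1+\dots+x_n=0$, let I be a uniform random j-subset of $[n]$ with $1\le j<n$, and put $\kappa=\min(j,n-j)/n$. Then $\mathbb P(\sum_{i\in I}x_i\ge0)\ge\kappa/40$.*

**Proof.** We may assume $\sum x_i^2=1$. The sum $W=\sum_{i\in I}x_i$ has mean zero and
$$\mathbb EW^2=\frac{j(n-j)}{n(n-1)}\ge\frac\kappa2 .$$
The expectation of a convex function of a sample sum is no larger without replacement than with replacement (Hoeffding 1963, Theorem 4). Applying this to the smaller of I and its complement gives $\mathbb EW^4\le\kappa+3\kappa^2\le5\kappa/2$. By Hölder's inequality, $(\mathbb EW^2)^3\le(\mathbb E|W|)^2\,\mathbb EW^4$. Also $(\mathbb E|W|)^2=4(\mathbb EW_+)^2\le4\,\mathbb EW^2\,\mathbb P(W>0)$. Hence
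$$\mathbb P(W>0)\ge\frac{(\mathbb EW^2)^2}{4\,\mathbb EW^4}\ge\frac\kappa{40}.\qquad\square$$

**Proof of Theorem 2.** Put $d=n-m$. The function G, with $G(0)=0$, is concave and increasing on $[0,1]$. For the upper bound in (3.2) it therefore suffices to show that $a_n\le CG(a_m)$ in every contest.

*Step 1: bounds that do not involve K.* Apply Lemma 3 to the votes of a rival that wins on $[n]$, centered at their average. The same rival wins on a random m-subset with probability at least $\min(m,d)/(40n)$. So
$$a_n\le\frac{40\,n}{\min(m,d)}\,a_m. \tag{6.4}$$
For $n\le2m$ this gives $a_n\le80(m/d)a_m$.

For $n\ge2m$, split $[n]$ into j blocks of size m and one block of size $s\in[2m,3m)$. A rival that wins on $[n]$ wins on some block. Using (6.4) for $a_s$, we get
$$a_n\le ja_m+a_s\le40(n/m)a_m.$$
It remains to prove that $a_n\le Ca\log(K/a)$ when $n\le2m$ and $a:=a_m>0$.

*Step 2: passing to blocks.* Let $r=\lfloor n/d\rfloor\ge2$. Divide $[n]$ into r blocks of size d and a remainder. Let B be the event that some rival wins on the complement of some block. We claim that
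$$\mathbb P(B)\ge a_n/160. \tag{6.5}$$
Fix votes for which a rival wins on $[n]$, center that rival's votes, and permute the indices at random. The first $\lfloor r/2\rfloor$ blocks contain between $n/4$ and $n/2$ indices. By Lemma 3, their centered sum is nonpositive with probability at least $1/160$. In that case some block has nonpositive centered sum, and the rival wins on its complement. This proves (6.5).

*Step 3: resampling.* A union bound over the blocks would only give $\mathbb P(B)\le ra$. To do better, we replace a group of blocks by a fresh group with one block fewer.

Let $B_l$ be the event that l is the first rival that wins on the complement of some block. These events partition B and are invariant under permutations of the blocks. Let $J_l$ be the block on which the votes of l have the smallest sum, with ties broken uniformly at random. On $B_l$, rival l wins on the complement of block $J_l$. For a set $\Gamma$ of blocks, let $W^l(\Gamma)$ be the sum of the votes of l in those blocks.

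Set
$$N=\lceil8\log(K/a)\rceil,\qquad s=\lceil r/(N+1)\rceil-1.$$
Then $s+1+Ns\le r$. We can therefore fix disjoint sets of blocks $\Gamma_0,\dots,\Gamma_N$ with $|\Gamma_0|=s+1$ and $|\Gamma_i|=s$ for $i\ge1$. The case $s=0$ is allowed. Let $E_l=B_l\cap\{J_l\in\Gamma_0\}$. By symmetry,
$$\mathbb P(E_l)=\frac{s+1}r\,\mathbb P(B_l)\ge\frac{\mathbb P(B_l)}{N+1}.$$

Let $\theta_l$ be a median of $W^l(\Gamma_1)$, and let $F_l$ be the fraction of $i\in[N]$ with $W^l(\Gamma_i)\le\theta_l$. Hoeffding's inequality gives
$$\mathbb P(F_l<1/4)\le e^{-N/8}\le a/K.$$
Given $B_l$ and $J_l=j$, the blocks other than j are exchangeable. For $j\in\Gamma_0$, the sets $\Gamma_0\setminus\{j\},\Gamma_1,\dots,\Gamma_N$ each consist of s of these blocks. Hence the event
$$E_l'=E_l\cap\{W^l(\Gamma_0\setminus\{J_l\})\le\theta_l\}$$
satisfies
$$\mathbb P(E_l')=\mathbb E[\mathbb 1_{E_l}F_l]\ge\tfrac14\big(\mathbb P(E_l)-a/K\big).$$

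Now discard the $s+1$ blocks of $\Gamma_0$ and add s independent new blocks. Since $\Gamma_0$ was fixed in advance, the result is an i.i.d. sample of size m. Independently of the old votes, the new votes of l sum to at least $\theta_l$ with probability at least $1/2$. If this happens on $E_l'$, the new total of l is at least its old total outside block $J_l$, so l wins on the new sample. The events $E_l'$ are disjoint, and therefore
$$a\ge\frac12\sum_l\mathbb P(E_l')\ge\frac18\Big(\frac{\mathbb P(B)}{N+1}-a\Big).$$
Thus $\mathbb P(B)\le9(N+1)a$. With (6.5), this gives $a_n\le Ca\log(K/a)$.

*Step 4: lower bounds.* First take one rival whose vote is $n+1$ with probability q and $-1$ otherwise. Then $a_j=1-(1-q)^j$ for $j\le n$. Choosing q so that $a_m=u$, we obtain from (6.2)
$$\Phi_K(m,n;u)\ge1-(1-u)^{n/m}\ge\tfrac12\min\{1,un/m\}. \tag{6.6}$$

Next let $\lambda=\min\{m/d,\log(K/u)\}$, $p=e^{-\lambda/m}$ and $\alpha=e^{-\lambda}\ge u/K$. A rival with the basic vote wins on $[m]$ with probability $\alpha$. By (6.3), it wins on $[n]$ with probability at least $\lambda\alpha e^{-\lambda d/m}\ge\lambda\alpha/e$.

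If $\alpha\ge u$, one such rival and (6.2) give $\Phi_K\ge\lambda u/e$. If $\alpha<u$, take $\nu=\min\{K-1,\lceil u/\alpha\rceil\}$ independent such rivals. Then $u/2\le\nu\alpha\le2u$, so
$$a_m\le2u,\qquad a_n\ge1-\exp\big(-\lambda u/(2e)\big).$$
In both cases $\Phi_K\ge c\min\{1,\lambda u\}$. Together with (6.6), this completes (3.2).

*Step 5: proof of (3.3).* A rival that wins on $[2m]$ wins on one of two independent halves, so $a_{2m}\le2a_m-a_m^2$. Averaging and (6.6) give the first formula.

For the upper bound in the second formula we may assume $d\le m$. Write $m=rd+s$ with $0\le s<d$. The partial sums of the single rival are
$$S_m=R+W_1+\dots+W_r,\qquad S_n=S_m+W_{r+1},$$
where R is a sum of s votes and each $W_i$ is a sum of d votes. Suppose that $S_n\succ0$ but $S_n-\min_iW_i\not\succ0$. Then every $W_i$ is positive and $S_m\le0$, so $|R|\ge\sum_{i\le r}|W_i|>0$.

Montgomery-Smith (1993) proved that there is an absolute constant $C_0$ such that i.i.d. sums satisfy
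$$\mathbb P(|S_s|>y)\le C_0\,\mathbb P(|S_d|>y/C_0)\qquad(s\le d,\ y>0).$$
Apply this conditionally on $W_1,\dots,W_r$, with $y=\frac12\sum_{i\le r}|W_i|$. The event above has probability at most
$$C_0\,\mathbb P\Big((2C_0+1)|W_{r+1}|>\sum_{i\le r+1}|W_i|\Big)\le\frac{C_0(2C_0+1)}{r+1}.$$
The last step uses exchangeability, since at most $2C_0+1$ of the terms can be that large. As $r+1>m/d$, Lemma 2 gives $a_n\le a_m\log(e/a_m)+Cd/m$, and averaging gives the upper bound.

For the lower bound, use the basic vote with $p^m=u=e^{-\lambda}$, and put $g(y)=(1+y)e^{-y}$. By (6.3), and because $|g'(y)|\le1/y$,
$$a_n\ge g(\lambda n/m)\ge g(\lambda)-\log(n/m)\ge u\log(e/u)-d/m.$$
Now apply (6.2). □

**Proof of Theorem 3.** In any contest, consider the m-subsets of $[N]$ on which some rival wins. By deletion, every $(m+1)$-set on which some rival wins contains one of them. Adding one m-subset of each remaining $(m+1)$-set produces a Turán system. Taking expectations and using (2.1), we obtain
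$$T(N,m)\le\binom NmL_m+\binom N{m+1}(1-L_{m+1}).$$
If $L_m\le u$ and $L_{m+1}\to1$ along a sequence of models, then $u\ge T(N,m)/\binom Nm$ for every $N>m$. Hence $u\ge t(m+1,m)$.

Conversely, let $\mathcal T$ be a smallest Turán system on $[N]$, and let $\xi_1,\xi_2,\dots$ be independent and uniform on $[N]$. Introduce one rival for each $F\in\mathcal T$, with $V_i^F=1$ if $\xi_i\in F$ and $V_i^F=-b$ otherwise.

As $N\to\infty$, the values $\xi_1,\dots,\xi_{m+1}$ are distinct with probability tending to one. When they are distinct, they contain some $F\in\mathcal T$, and that rival wins on $[m+1]$ with total $m-b>0$. Also, some rival wins on $[m]$ exactly when $\{\xi_1,\dots,\xi_m\}\in\mathcal T$. Thus $a_m\to t(m+1,m)$ and $a_{m+1}\to1$, and (6.2) finishes the proof. □

The last lemma counts downward crossings. Its averaging step is the device that Erdős and Hunt (1953) and Siegmund-Schultze and von Weizsäcker (2007) use for symmetric walks.

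**Lemma 4.** *Let $S_n$ be a random walk with i.i.d. steps $D_i$ of mean $\mu>0$ and standard deviation $\sigma$. Then*
$$\sum_{n\ge2}\mathbb P(S_{n-1}\succ0,\ S_n\not\succ0)\le4\sigma/\mu.$$

**Proof.** We may assume $0<\sigma<\infty$. Put $I_n=\mathbb 1\{S_n\succ0\}$, $p=\mathbb P(D_1\succ0)$ and $\zeta_i=\mathbb 1\{D_i\succ0\}-p$. Let $\alpha_n$ and $\beta_n$ be the probabilities that $I_n-I_{n-1}$ equals $1$ and $-1$. An upward crossing needs a positive step and a downward crossing needs a negative step. Since $\zeta_n$ is centered and independent of $I_{n-1}$,
$$\mathbb E[I_n\zeta_n]=(1-p)\alpha_n+p\beta_n=\beta_n+(1-p)(\mathbb EI_n-\mathbb EI_{n-1}).$$
The last terms telescope and $\mathbb EI_n\to1$. Hence $\sum_{n\ge2}\beta_n\le\sum_{n\ge2}\mathbb E[I_n\zeta_n]$.

The binomial fourth moment gives $\mathbb E(\sum_{i\le n}\zeta_i)^4\le3n^2/16$. Cantelli's inequality gives $\mathbb P(I_n=0)\le(1+n\mu^2/\sigma^2)^{-1}$. By exchangeability and Hölder's inequality,
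$$\mathbb E[I_n\zeta_n]=\frac1n\,\mathbb E\Big[(I_n-1)\sum_{i\le n}\zeta_i\Big]\le\frac{3^{1/4}}{2\sqrt n}\Big(1+\frac{n\mu^2}{\sigma^2}\Big)^{-3/4}.$$
Since $\int_0^\infty y^{-1/2}(1+y)^{-3/4}dy\le6$, the sum is at most $3^{5/4}\sigma/\mu<4\sigma/\mu$. □

**Proof of Theorem 4.** At a point x with $\mu(x)\ne0$, apply Lemma 4 to the contrasts $f_{Z_i}(x,1)-f_{Z_i}(x,2)$, signed so as to favor $k^*(x)$. An increase in $a_m(x,k^*(x))$ is at most the probability of a downward crossing. Thus (2.2) gives $\mathcal R\le4H$.

For the lower bound, use the model (6.1) with $K=2$, $\delta=1/2$ and $M\ge32$. Let the vote equal $b'$ or $-1$ with equal probabilities, where $b'\in(1,1+1/M)$ is irrational. Choose $\gamma$ so that $|v_1-v_0|\le1/2$. Then $k^*=k$ on $C_{jk}$, and
$$w:=\int|\mu|\ge\frac14,\qquad H\le2M\cdot\frac14\Big(\frac1{\sqrt M}+\frac1M\Big)\le\sqrt M.$$

For $n\le M$, the pooled rule differs from k on $C_{jk}$ exactly when no $J_i$ equals j and at least half of the votes are positive. Therefore
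$$L_n-e_{opt}=w(1-1/M)^n\pi_n,\qquad \pi_n=\mathbb P\big(\mathrm{Bin}(n,\tfrac12)\ge n/2\big).$$
Here $\pi_n=1/2$ for odd n, and $\pi_n\ge1/2+(8n)^{-1/2}$ for even n. For even $n\le M$ it follows that
$$L_n-L_{n-1}\ge\frac we\Big(\frac1{\sqrt{8n}}-\frac1M\Big)\ge\frac c{\sqrt M}. \tag{6.7}$$
So $\mathcal R\ge c\sqrt M$. Given $H_0$, take $M\ge\max(32,H_0^2)$. Mixing this model, with weight $H_0/\sqrt M$, with a model having only one possible study gives $H\le H_0$ and $\mathcal R\ge cH_0$.

Finally, mix these models for $M_1<M_2<\cdots$ with weights $2^{-i}$. By the upper bound, the curve of the j-th model has total variation at most $8\sqrt{M_j}+1$. By (6.7), the models after the i-th have nonnegative increments at even $n\le M_i$. The mixture therefore satisfies
$$\mathcal R\ge c\,2^{-i}\sqrt{M_i}-\sum_{j<i}\big(8\sqrt{M_j}+1\big)\qquad\text{for every }i.$$
If the $M_i$ grow fast enough, then $\mathcal R=\infty$. □
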